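# A Short Proof of the Threshold δ = 2 in the State Evolution of GEC for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In phase retrieval, a signal has to be recovered from the moduli of its linear measurements. The Generalized Expectation Consistent (GEC) algorithm [2][3] does this by passing messages between two blocks, and its state evolution describes each block by a scalar curve. Zhang [1] studied these curves for a complex Gaussian signal, noiseless measurements and a sensing matrix with orthonormal columns. The main theorem of [1], Theorem 1, says that the curves have the same slope at zero variance when the measurement ratio is $\delta=2$. Theorem 2 there treats the opposite endpoint. Theorem 3, which says that the curves do not cross when $\delta\le2$, is left unproved.

The value 2 is now well established. For complex Haar sensing matrices it is the threshold of spectral methods [4] and, in the limit of small noise, the information-theoretic threshold of weak recovery [5]. Maillard et al. [6] obtain the weak and full recovery thresholds for general spectra from the state evolution equations. For real-valued models, Ma, Xu and Maleki [7] relate perfect recovery to the information dimension of the output, a notion close to the MMSE dimension of Wu and Verdú [8].

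This note gives a short proof of Theorem 1 in the setting of [1]. After a rotation and a rescaling, the input variance affects the estimation problem only through the mean of an exponential random variable. The slope then follows from one covariance and dominated convergence. No special function, asymptotic expansion or result of the cited papers is used. One further inequality gives Theorem 2 and the unproved Theorem 3. As in [1], the three theorems concern the scalar curves. That these curves track the high-dimensional algorithm is a separate statement, which is neither used nor proved here.

## 2 System Model

The signal is $\boldsymbol x\sim\mathcal{CN}(\boldsymbol 0,\boldsymbol I_N)$, and the observation is

$$\boldsymbol y=|\boldsymbol z|,\qquad \boldsymbol z=\boldsymbol{Ax},$$

where $\boldsymbol A$ is $M\times N$, $\boldsymbol A^H\boldsymbol A=\boldsymbol I$ and $M/N\to\delta>1$.

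Following [1], we multiply $\boldsymbol z$ by $\sqrt\delta$ and every variance by $\delta$. Both axes of each curve are scaled by the same factor, so slopes are unchanged. All variances below are normalized in this way.

## 3 Generalized Expectation Consistent Algorithm

Each block receives a prior variance, computes a posterior variance, and sends the other block the extrinsic variance

$$v^{ext}=\left(\frac1{v^{post}}-\frac1{v^{pri}}\right)^{-1}.\tag{1}$$

**Block A** uses the modulus. Let $v=v_A^{pri}\in(0,1)$. In the state evolution, an entry $z$ and its prior estimate $p$ are distributed as

$$p=(1-v)z+\sqrt{v(1-v)}\,w,\qquad z,w\ \text{independent }\mathcal{CN}(0,1).\tag{2}$$

The posterior variance and the curve $a(v)=v_A^{ext}$ are

$$m(v)=\mathbb E\Big|z-\mathbb E\big[z\,\big|\,|z|,p\big]\Big|^2,\qquad a(v)=\left(\frac1{m(v)}-\frac1v\right)^{-1}.\tag{3}$$

**Block B** uses the linear constraint. Its update rule maps $r=v_B^{pri}$ to $v_B^{post}=r/(r+\delta)$, so (1) gives $v_B^{ext}=r/(r+\delta-1)$. Solving $v_B^{ext}=v$ for $r$ gives the second curve:

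$$b_\delta(v)=\frac{(\delta-1)v}{1-v},\qquad b_\delta'(v)=\frac{\delta-1}{(1-v)^2}.\tag{4}$$

In the notation of [1], $a'=\partial v_A^{ext}/\partial v_A^{pri}$ and $b_\delta'=\partial v_B^{pri}/\partial v_B^{ext}$.

## 4 State Evolution

### 4.1 The Slopes when $v$ Approaches 0

**Theorem 1** *The curve $a$ is differentiable on $(0,1)$, and*

$$\lim_{v\to0}a'(v)=\lim_{v\to0}\frac{a(v)}v=1.$$

*Hence $\lim_{v\to0}a'(v)=\lim_{v\to0}b_\delta'(v)$ if and only if $\delta=2$.*

**Proof 1**

*1) Rotate and rescale.* By (2), $p\sim\mathcal{CN}(0,1-v)$ and $z-p\sim\mathcal{CN}(0,v)$ are uncorrelated, hence independent. Therefore

$$\sqrt{\frac2v}\;\frac{\bar p}{|p|}\,z=\sqrt u+\xi+i\eta,\qquad u=\frac{2|p|^2}v,$$

where $\xi,\eta$ are independent $\mathcal N(0,1)$ variables, independent of $p$. Moreover,

$$u=sT,\qquad s=\frac{2(1-v)}v,\qquad T\ \text{exponential with mean }1.$$

Given $p$, observing $|z|$ is the same as observing $Q=(\sqrt u+\xi)^2+\eta^2$. For fixed $u$, put

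$$J(u)=\mathrm{Var}\big(\mathbb E[\xi\mid Q]\big).$$

The mean square error in estimating $\xi$ from $Q$ is $1-J(u)$. The error for $\eta$ is $1$, because $Q$ is even in $\eta$ and so $\mathbb E[\eta\mid Q]=0$. Averaging over $p$ gives

$$m(v)=\frac v2\big(2-h(s)\big),\qquad h(s)=\mathbb E\,J(sT)=\int_0^\infty J(u)\,\frac{e^{-u/s}}s\,du.\tag{5}$$

*2) Bound $J$.* From $Q=u+2\sqrt u\,\xi+\xi^2+\eta^2$ we get $\mathrm{Var}\,Q=4(1+u)$ and

$$\mathrm{Cov}\big(\mathbb E[\xi\mid Q],Q\big)=\mathrm{Cov}(\xi,Q)=2\sqrt u.$$

The Cauchy–Schwarz inequality and $J\le\mathrm{Var}\,\xi$ give

$$\frac u{1+u}\le J(u)\le1.\tag{6}$$

In particular $0<h\le 1$.

*3) Differentiate the exponential density.* Since $J$ is bounded, we may differentiate (5) under the integral sign:

$$k(s):=s\,h'(s)=\mathbb E\big[(T-1)J(sT)\big].$$

By (3), (5) and $ds/dv=-s/(v(1-v))$,

$$a(v)=v\left(\frac2h-1\right),\qquad a'(v)=\frac2h-1+\frac{2k}{(1-v)h^2}.\tag{7}$$

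As $v\to0$ we have $s\to\infty$, so $J(sT)\to1$ by (6). Dominated convergence gives $h\to1$ and $k\to\mathbb E[T-1]=0$. Thus $a(v)/v\to1$ and $a'(v)\to1$, while $b_\delta'(v)\to\delta-1$ by (4). ∎

The proof shows where the number 2 comes from. The error of a good prior estimate has two real components. The modulus almost determines the radial component $\xi$, and does not reduce the error in the tangential component $\eta$ at all.

### 4.2 The Slopes when $v$ Approaches 1

The other two theorems need a better upper bound than the one in (6):

$$J(u)<1-e^{-u}\qquad(u>0).\tag{8}$$

It is proved in Appendix A by a second application of the Cauchy–Schwarz inequality.

Both slopes diverge as $v\to1$. Their equality therefore means that their ratio tends to 1, as in equations (42)–(43) of [1].

**Theorem 2** *We have*

$$\lim_{v\to1}(1-v)^2a'(v)=\lim_{v\to1}(1-v)\,a(v)=1.$$

*Hence $a'(v)/b_\delta'(v)\to1$ as $v\to1$ if and only if $\delta=2$.*

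**Proof 2** Now $s\to0$. By (6) and (8),

$$\frac T{1+sT}\le\frac{J(sT)}s\le T.$$

Dominated convergence gives $h/s\to\mathbb E\,T=1$ and $k/s\to\mathbb E[T^2-T]=1$. Substituting $1-v=vs/2$ in (7) yields

$$(1-v)\,a(v)=v^2\,\frac sh-v(1-v)\to1,$$

$$(1-v)^2a'(v)=(1-v)\,v\,\frac sh-(1-v)^2+v\,\frac{sk}{h^2}\to1.$$

By (4), $a'(v)/b_\delta'(v)\to1/(\delta-1)$. ∎

### 4.3 The Order of the Two Curves when $\delta\le2$

**Theorem 3** *If $1<\delta\le2$, then $b_\delta(v)<a(v)$ for every $v\in(0,1)$.*

**Proof 3** By (8), $h<\mathbb E[1-e^{-sT}]=s/(1+s)$. Hence (7) gives

$$a(v)>v\left(1+\frac2s\right)=\frac v{1-v}\ge b_\delta(v).\qquad∎$$

### 4.4 The Convergence of the State Evolution

One pass through both blocks is the recursion

$$v_{t+1}=F(v_t),\qquad F(v)=b_\delta^{-1}\big(a(v)\big)=\frac{a(v)}{a(v)+\delta-1},\qquad v_0\in(0,1).$$

The theorems separate its behaviour into two cases.

- **When $1<\delta\le2$,** $F$ is continuous and $F(v)>v$ on $(0,1)$ by Theorem 3. So $v_t$ increases to $1$ from every initialization.
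- **When $\delta>2$,** Theorem 1 gives $F(v)/v\to1/(\delta-1)<1$ as $v\to0$. So $v_t\to0$ geometrically if $v_0$ is small enough. Also, Theorem 2 gives $F(v)<v$ on some interval $(c,1)$, and $F$ is bounded on $(0,c]$ by some $K<1$. So $v_t\le\max(v_0,K)<1$ from every initialization.

## 5 Comparison

The proof of Theorem 1 in [1] writes the posterior mean through the Bessel ratio $I_1/I_0$, inserts its expansion at infinity, and differentiates the expectation of the truncated expression. The remainder is not controlled. Expectations of quotients are also replaced by quotients of expectations, and one of the terms treated in this way, $\mathbb E|p|^{-2}$, is infinite. Completing that argument would need a separate treatment of small $|p|$ and estimates on the derivative of the remainder.

Proof 1 never computes the posterior mean and never differentiates $J$, so these steps disappear. It also gives the limit of the derivative, which is what Theorem 1 asks for. An MMSE dimension in the sense of [8] describes only the limit of $m(v)/v$.

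The individual tools are classical. The function $J(u)$ is the Fisher information of the Rice distribution with respect to its amplitude $\sqrt u$, which Idier and Collewet [9] studied and proved to be increasing. The lower bound in (6) is the usual moment bound of Cramér–Rao type; see [10]. Step 3 is the standard device of differentiating a density instead of the integrand. Appendix A combines a change of measure with the Cauchy–Schwarz inequality, in the spirit of Chapman and Robbins [11]. I do not know of an earlier source for (8) or an earlier proof of Theorem 3.

## A The Proof of the Upper Bound on $J$

Let $\mu=\sqrt u>0$. Write $\mathbb E_c$ for the expectation when $X=(X_1,X_2)$ is Gaussian with mean $(c,0)$ and identity covariance. Completing the square gives, for $f$ of polynomial growth,

$$\mathbb E_\mu\big[e^{-\mu X_1}f(X)\big]=e^{-u/2}\,\mathbb E_0f(X),\qquad \mathbb E_\mu\big[e^{-2\mu X_1}f(X)\big]=\mathbb E_{-\mu}f(X).\tag{9}$$

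Define

$$D=X_1-\mathbb E_\mu\big[X_1\,\big|\,|X|\big],\qquad H=(2+u)X_1+\mu(X_1^2-X_2^2),\qquad G=e^{-\mu X_1}H.$$

Then $|D|\le2|X|$. Taking $X=(\mu+\xi,\eta)$ shows that $\mathbb E_\mu D^2=1-J(u)$.

The polynomial $H$ has mean zero on every circle centred at the origin. Under $\mathbb E_0$ it is therefore orthogonal to functions of $|X|$, and (9) gives

$$\mathbb E_\mu[DG]=e^{-u/2}\,\mathbb E_0[DH]=e^{-u/2}\,\mathbb E_0[X_1H]=(2+u)\,e^{-u/2}.\tag{10}$$

Substituting $X=(\xi-\mu,\eta)$ turns $H$ into

$$-2\mu+(2-u)\xi+\mu(\xi^2-\eta^2).$$

These three terms are orthogonal, so (9) also gives

$$\mathbb E_\mu G^2=\mathbb E_{-\mu}H^2=4u+(2-u)^2+4u=(2+u)^2.\tag{11}$$

By (10), (11) and the Cauchy–Schwarz inequality,

$$1-J(u)=\mathbb E_\mu D^2\ge\frac{\big(\mathbb E_\mu[DG]\big)^2}{\mathbb E_\mu G^2}=e^{-u}.$$

Equality would make $G$ a multiple of $D$ almost everywhere. This is impossible, because $|D|\le2|X|$, whereas $G$ is continuous and grows exponentially along the negative $X_1$-axis. This proves (8). ∎
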